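# A cell-by-cell proof of the compatibility theorem for positive discrete conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ip and Wang showed that strictly positive conditional distributions on a finite rectangular table, each involving all the variables, are compatible exactly when their overlapping canonical interactions agree. We prove this by a single induction. The joint table is filled in one cell at a time, using any available ratio of adjacent conditional probabilities. Two values proposed for the logarithm of a cell differ by the difference of two overlapping interactions, so agreement of the interactions rules out every conflict. The proof needs no inversion formula, no characterization of a conditional distribution by its interactions, and no analysis of cycles. It treats any finite number of conditionals at once. The accompanying uniqueness and intersection theorems follow by listing the cells at which no ratio is available.

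*AMS subject classifications:* primary 62E10; secondary 62H05, 62H17

*Keywords:* Adjacent odds; Canonical interaction; Compatibility check; Conditional specification

## 1. Introduction

A multivariate model is often assembled from parts. One study reports how symptoms vary with disease status, another reports how disease status varies with symptoms, and the analyst would like a single table that reproduces both. There may be no such table, or there may be many. A theory of conditional specification should decide which case occurs and construct the table when it exists.

For two variables, the classical conditions are due to Arnold and Press [1]. Later treatments use products of ratios along paths and cycles [2–5], odds ratio functions [6], and ratio matrices [7,8]. Emerson [9] gives a recent account of the two-block problem and its complexity. Ip and Wang [10] considered positive conditionals on a finite rectangular table, each involving all the variables. Their main theorem says that two such conditionals are compatible if and only if the canonical interactions they both specify are equal. Their proof passes to interaction coordinates, shows that a conditional is determined by certain of these coordinates, pools them, and transforms back.

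Here the table is built directly from adjacent odds, and interactions enter only as the size of a possible conflict. A small example shows the mechanism.

**Example 1.** Let the conditionals of $X_1\mid X_2$ and $X_2\mid X_1$ be, with rows indexed by $X_1$,

$$
p_1=\begin{pmatrix}1/4&3/4&2/3\\3/4&1/4&1/3\end{pmatrix},\qquad
p_2=\begin{pmatrix}1/9&6/9&2/9\\3/6&2/6&1/6\end{pmatrix}.
$$

We seek a table $q$ with columns proportional to those of $p_1$ and rows proportional to those of $p_2$. Setting $q_{23}=1$ forces $q_{13}=2$, $q_{22}=2$ and $q_{21}=3$. Cell $(1,2)$ receives two proposals: $3q_{22}$ from $p_1$ and $3q_{13}$ from $p_2$. Both equal 6. Likewise, both proposals for $q_{11}$ equal 1, and $q/15$ is the joint distribution.

Now change the first row of $p_2$ to $(1/8,6/8,1/8)$. Its odds ratio in the last two columns becomes 3, twice the value $3/2$ for $p_1$. Its proposal for $q_{12}$ becomes 12, also twice that of $p_1$. The first conflict between proposals is exactly a conflict between interactions.

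The same happens in every dimension. Section 2 fixes notation and records two elementary facts. Section 3 proves the compatibility, uniqueness and intersection theorems of [10], without appeal to any outside result. Section 4 compares the argument with earlier ones and identifies what it borrows from them.

## 2. Adjacent odds and interactions of a conditional distribution

Let $\aleph=\{1,\dots,J\}$ and $\Omega=\prod_{j\in\aleph}\{1,\dots,K_j\}$. Constant variables may be discarded, so we take $K_j\ge2$. For $a\subseteq\aleph$, an *$a$-slice* is the set of all cells $x\in\Omega$ with a given value of $x_a=(x_j)_{j\in a}$. A *$J$-conditional given $a$* is a positive function on $\Omega$ that sums to one on each $a$-slice. It represents a distribution of $X_{\aleph\setminus a}$ given $X_a$.

**Definition 1.** A positive function $q$ on $\Omega$ *generates* a $J$-conditional $p$ given $a$ if normalizing $q$ on each $a$-slice yields $p$. A collection of $J$-conditionals is *compatible* if one positive joint distribution generates all of them.

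Positivity is the standing assumption of [10]. Rescaling $q$ does not change what it generates, so its total mass can be adjusted at the end.

For a cell $x$, let

$$s(x)=\{j: x_j<K_j\}$$

be the set of coordinates that can be increased. Write $e_d$ for the indicator vector of $d\subseteq\aleph$. For $b\subseteq s(x)$, the mixed difference of a function $h$ is

$$
\nabla_b h(x)=\sum_{d\subseteq b}(-1)^{|d|}\,h(x+e_d).
$$

In particular, $\nabla_jh(x)=h(x)-h(x+e_j)$. The *canonical interactions* of $p$ indexed by $b$ are the numbers $\nabla_b\log p(x)$ with $s(x)=b$. Thus the variables outside $b$ are held at their last categories, and there is one interaction per cell. For a conditional given $a$, those with $b\not\subseteq a$ form what [10] calls its characterizing set of interactions.

The first fact we need is that, for a $J$-conditional $p$ given $a$,

$$
e^f\text{ generates }p\iff \nabla_j(f-\log p)(x)=0\ \text{ for all }x\text{ and all }j\in s(x)\setminus a. \tag{1}
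$$

Indeed, both sides say that $e^f/p$ is constant on each $a$-slice: the left because $p$ sums to one there, and the right because a slice is connected by unit steps in the coordinates outside $a$.

The second comes from pairing the terms $d$ and $d\cup\{j\}$ in the definition of $\nabla_b$. For $j\in b\subseteq s(x)$,

$$
\nabla_bh(x)=\nabla_jh(x)+\sum_{\emptyset\ne d\subseteq b\setminus\{j\}}(-1)^{|d|}\,\nabla_jh(x+e_d). \tag{2}
$$

Note that $j\in s(x+e_d)$ in every term, since $j\notin d$.

## 3. Conditions for compatibility and uniqueness

Throughout this section, $p_1,\dots,p_l$ are positive $J$-conditionals on $\Omega$, given $a_1,\dots,a_l$ respectively, and $f_i=\log p_i$. The case $l=2$ of the following result is Theorem 1 of [10].

**Theorem 1 (Compatibility).** *The conditionals $p_1,\dots,p_l$ are compatible if and only if, for every cell $x$, with $b=s(x)$,*

$$
\nabla_bf_i(x)=\nabla_bf_k(x)\quad\text{whenever } b\not\subseteq a_i\text{ and }b\not\subseteq a_k. \tag{3}
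$$

**Proof.** By (1), compatibility means that some function $f$ satisfies, at every cell $x$, the equations

$$
\nabla_j(f-f_i)(x)=0\quad\text{for all }(i,j)\text{ with }j\in s(x)\setminus a_i. \tag{4}
$$

Suppose that $f$ is a solution and $b=s(x)\not\subseteq a_i$. Apply (2) to $h=f-f_i$ with any $j\in b\setminus a_i$. Every term on the right vanishes, so $\nabla_bf_i(x)=\nabla_bf(x)$. This gives (3).

Conversely, assume (3). Visit the cells in decreasing order of $x_1+\dots+x_J$, breaking ties arbitrarily. On reaching $x$, suppose that $f$ is defined and (4) holds at all earlier cells. If there is no equation at $x$, choose $f(x)$ freely. Otherwise, choose $f(x)$ to satisfy any one of them, that is, set $f(x)=f(x+e_j)+\nabla_jf_i(x)$ for one pair $(i,j)$ in (4).

Now let $(i,j)$ index any equation at $x$, and apply (2) to $h=f-f_i$ with $b=s(x)$. The sum vanishes, because (4) holds at the earlier cells $x+e_d$. Hence

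$$
\nabla_j(f-f_i)(x)=\nabla_bf(x)-\nabla_bf_i(x). \tag{5}
$$

By (3), the right side is the same for all equations at $x$. It is zero for the chosen one, so it is zero for all. Thus (4) holds at $x$, completing the induction. ∎

Condition (3) involves only two conditionals at a time, which gives the following consequence.

**Corollary 1.** *The conditionals $p_1,\dots,p_l$ are compatible if and only if every pair of them is compatible.*

Theorem 1 also holds if (3) is imposed for every $b\subseteq s(x)$. The necessity argument applies to such $b$ unchanged, and sufficiency uses only $b=s(x)$.

The construction also describes all solutions. Put $B=\bigcap_i a_i$, and call a cell *free* if (4) has no equation there. Equivalently, $x$ is free if $s(x)\subseteq B$. The induction permits any value at a free cell and forces the value at every other cell. Therefore:

> (∗) If the conditionals are compatible, every assignment of real values to the free cells extends to exactly one solution of (4).

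**Definition 2** ([10]). The collection $p_1,\dots,p_l$ is *complete* if every nonempty $b\subseteq\aleph$ satisfies $b\not\subseteq a_i$ for some $i$. Equivalently, $B=\emptyset$.

**Theorem 2 (Uniqueness).** *Exactly one joint distribution generates $p_1,\dots,p_l$ if and only if the collection is complete and pairwise compatible.*

**Proof.** Corollary 1 settles existence. Compatible joint distributions correspond to solutions of (4) up to an additive constant. By (∗), there is exactly one if and only if the cell $(K_1,\dots,K_J)$, which is always free, is the only free cell. This happens exactly when $B=\emptyset$. ∎

Without completeness, the only missing information is the marginal distribution of $X_B$.

**Theorem 3 (Intersection).** *There is a $J$-conditional $\rho$ given $B$ that generates $p_1,\dots,p_l$ if and only if these are pairwise compatible. In that case $\rho$ is unique, and the compatible joint distributions are exactly the products $\rho(x)m(x_B)$, where $m$ is a positive distribution of $X_B$.*

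**Proof.** If $\rho$ exists, rescaling it gives a compatible joint distribution. Conversely, pairwise compatibility gives a solution $f$ of (4). Every function $f(x)+u(x_B)$ is also a solution, since (4) takes differences only in coordinates outside $B$.

Each $B$-slice contains exactly one free cell, namely the one with $x_j=K_j$ for all $j\notin B$. So these solutions realize every assignment to the free cells, and by (∗) there are no others. Exactly one $u$ makes $e^{f+u}$ sum to one on each $B$-slice, and this gives $\rho$. The positive functions generating all the $p_i$ are then $\rho(x)m(x_B)$ with $m>0$. Such a function has total mass one exactly when $m$ does. ∎

**Example 2.** Take $l=1$, so that (3) is automatic and $B=a_1$. The free cells are those at which all variables outside $a_1$ take their last categories. By (∗), any positive conditional distribution on these cells determines, together with $p_1$, a unique joint distribution. This is the Posterior Slice Lemma of [10].

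## 4. Discussion

### 4.1. The canonical representation

The proof in [10] rests on three lemmas:

- Lemma 1 identifies the interactions with the coordinates obtained by inverting a Kronecker product of triangular matrices.
- Lemma 3 shows which interactions survive conditioning.
- Lemma 4, proved in an appendix, recovers joint and conditional distributions from their interactions.

The necessity half of our proof is essentially the second of these. The saving lies in sufficiency. Because $f$ is built to satisfy the equations that express compatibility, there is no need to reconstruct a table from prescribed interactions and then to show that it has the right conditionals. Identity (5) replaces both steps.

The ingredients have precedents. The first example of [10] fills a two-way table backward from its last cell, using odds and odds ratios. The pairing in (2) is the usual cancellation in Möbius-inversion proofs of the Hammersley–Clifford theorem; see Grimmett [11]. Reducing an alternating sum to its leading term by induction is a standard use of triangularity. Our contribution is to apply this reduction to the errors in (4) while the table is being built. We are not aware of an earlier proof of Theorem 1 along these lines.

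### 4.2. Reference points, paths and cycles

Recovering a joint distribution by multiplying conditional ratios goes back to Brook [12] and Besag [13]. The closest relatives of our construction are the algorithm of Kuo and Wang [4] and the graphical approach of Yao, Chen and Wang [5], and we claim no novelty for the construction as an algorithm. Methods of this kind decide compatibility by testing a candidate table, or by checking that ratios multiply to one around cycles. They allow general patterns of zeros, which Theorem 1 does not; see also [3,14]. To derive Theorem 1 from such a criterion, however, one must still show that (3) makes the test succeed. Identity (5) does this directly, and the cycle criterion is then unnecessary.

For two complementary blocks of variables, a familiar short argument writes down the joint distribution from a reference cell, as in [9, Section 3.1]. Its hypothesis is the equality of cross-product ratios between whole blocks. Reaching the results above by that route takes two further arguments: one to derive those equalities from the local, higher-order conditions (3), and one to handle arbitrary collections of conditioning sets. The induction in Section 3 needs neither.

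### 4.3. Conclusion

For positive $J$-conditionals on a finite rectangular table, the interaction criterion says that each cell, when its turn comes, receives the same proposal from every conditional that makes one. This gives existence. The cells that receive no proposal account for all nonuniqueness.

## References

[1] B.C. Arnold, S.J. Press, Compatible conditional distributions, J. Amer. Statist. Assoc. 84 (1989) 152–156.

[2] J.E. Besag, Discussion of "Markov chains for exploring posterior distributions", Ann. Statist. 22 (1994) 1734–1741.

[3] A.B. Slavkovic, S. Sullivant, The space of compatible full conditionals is a unimodular toric variety, J. Symbolic Comput. 41 (2006) 196–209.

[4] K.-L. Kuo, Y.J. Wang, A simple algorithm for checking compatibility among discrete conditional distributions, Comput. Statist. Data Anal. 55 (2011) 2457–2462.

[5] Y.-C. Yao, S.-C. Chen, S.-H. Wang, On compatibility of discrete full conditional distributions: A graphical representation approach, J. Multivariate Anal. 124 (2014) 1–9.

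[6] H.Y. Chen, Compatibility of conditionally specified models, Statist. Probab. Lett. 80 (2010) 670–677.

[7] C.-C. Song, L.-A. Li, C.-H. Chen, T.J. Jiang, K.-L. Kuo, Compatibility of finite discrete conditional distributions, Statist. Sinica 20 (2010) 423–440.

[8] K.-L. Kuo, C.-C. Song, T.J. Jiang, Exactly and almost compatible joint distributions for high-dimensional discrete conditional distributions, J. Multivariate Anal. 157 (2017) 115–123.

[9] G. Emerson, On the complexity of the compatibility problem for succinctly encoded conditional distributions, arXiv:2608.31120 (2026).

[10] E.H. Ip, Y.J. Wang, Canonical representation of conditionally specified multivariate discrete distributions, J. Multivariate Anal. 100 (2009) 1282–1290.

[11] G.R. Grimmett, A theorem about random fields, Bull. London Math. Soc. 5 (1973) 81–84.

[12] D. Brook, On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems, Biometrika 51 (1964) 481–483.

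[13] J.E. Besag, Spatial interaction and the statistical analysis of lattice systems, J. Roy. Statist. Soc. B 36 (1974) 192–236.

[14] Y.J. Wang, K.-L. Kuo, Compatibility of discrete conditional distributions with structural zeros, J. Multivariate Anal. 101 (2010) 191–199.
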